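# OPTIMAL FROZEN-JACOBIAN SCHEMES WITH CONSTANT COEFFICIENTS: CLASSIFICATION, FREE NODES, AND FIRST-ORDER FORCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-coefficient scheme that uses one Jacobian, $N$ residuals, and $N$ linear solves has order at most $N+1$ on general smooth systems with a simple root. Shamanskii's method attains this bound, and so does a recent three-solve block whose inner points have errors of the same order as its input. We determine all schemes that attain it. They correspond bijectively to triangular multiplicative filtrations of the algebra $\mathbb R^N$, together with one vector in the first level. In particular, residuals can be sampled at any distinct fractions of the Newton step other than zero and one, and each choice determines exactly one scheme of order $N+1$. The three-solve block extends to every depth. Under worst-case linear residuals, Shamanskii's method is the only optimal scheme whose direct implementation tolerates first-order forcing. After a change of right-hand sides, however, every optimal scheme tolerates it on $C^{N+1}$ systems. For analytic systems, exact solves, and increasing nodes in $(0,1)$, we prove a sharp error bound, independent of the nodes, under the condition $\alpha\le3-2\sqrt2$.

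2020 Mathematics Subject Classification. 65H10; 65F10; 65D05; 65Y20.

Key words and phrases. nonlinear systems; frozen Jacobian; order conditions; rooted trees; inexact Newton methods; point estimates.

## 1. Introduction

Let $\xi$ be a simple root of the system

$$F(X)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n,\tag{1.1}$$

with $D$ open. Norms are Euclidean for vectors and induced for multilinear maps. For a current iterate $X$, put $J=F'(X)$ and $\varepsilon=\|X-\xi\|$.

When $J$ is expensive to form or precondition, it is used for several solves. We call

$$Y_0=X,\qquad Y_k=X-\sum_{j=0}^{k-1}A_{kj}J^{-1}F(Y_j),\qquad 1\le k\le N,\tag{1.2}$$

an *$N$-solve scheme*. The coefficients $A_{kj}$ are fixed real numbers, and the output is $Y_N$. The scheme has *order at least $p$* if $Y_N-\xi=\mathcal O(\varepsilon^p)$ for every dimension $n$ and every $C^\infty$ system with a simple root. The standard example is Shamanskii's method $Y_k=Y_{k-1}-J^{-1}F(Y_{k-1})$, which has order $N+1$ [2,3].

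Al-Jaberi, Ismael, Obaid, and Eisa [1], motivated by [4], follow a Newton step with repetitions of the block

$$U=Z-\tfrac13J^{-1}F(Z),\qquad V=Z-J^{-1}F(U),\qquad Z^+=Z-3J^{-1}F(V).\tag{1.3}$$

Their cycle has order $3m-1$ with $3m-2$ solves, which again is $N+1$. The mechanism is quite different from Shamanskii's. To leading order, the errors at $U$ and $V$ are $2/3$ and $1/3$ of the error at $Z$. Neither point gains a power of $\varepsilon$, and yet $Z^+$ gains three. This depends on a cancellation of the quadratic term [1, (2.26)], and the inexact analysis in [1] asks for relative linear residuals of size $\varepsilon^3$.

This example raises the question studied here: *which schemes gain one power per solve, where may they sample $F$, and how accurately must their linear systems be solved?*

### 1.1. Earlier schemes and the question left open.

For $N=2$ there is a known one-parameter family of third-order schemes that sample $F$ at a damped Newton point; see Ezquerro and Hernández [5]. The finite-difference form of geodesic acceleration [6] uses the same device. Brooks [7] extends it to higher Taylor corrections of the Newton path, with stencils of $2$, $5$, and $9$ evaluations for two, three, and four Taylor terms. Taylor-mode automatic differentiation is an alternative when it can be applied to $F$ [8].

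Recent work bounds the order obtainable from a given number of evaluations, for scalar equations [9] and for systems [10]. Those results allow arbitrary rules, but they do not describe the methods that reach a given order. We know of no such description for the class (1.2) with general $N$.

TABLE 1. Constructions closest to the present one.

| Work | Number of solves | Sample points | Type of result |
|---|---|---|---|
| Shamanskii [2] | any | each gains one power | one scheme for each $N$ |
| Ezquerro–Hernández [5] | $2$ | one free node | one-parameter family |
| Brooks [7] | at most $4$ | multidirectional stencils | explicit Taylor corrections |
| Al-Jaberi et al. [1] | $3m-2$ | Newton point and (1.3) | third-order forcing suffices |
| This paper | any | all admissible choices | classification; first-order forcing |

Three tools are borrowed. Tree expansions and the test systems that separate their terms come from Runge–Kutta theory [11]. Trees have been used to analyze modified Newton iterations [12] and to organize formal roots [13]. Forcing terms follow [14]. The quantities $\alpha,\beta,\gamma$ are Smale's [15], and the constant $3-2\sqrt2$ and its majorant equation are those of Wang and Han [16].

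### 1.2. Contributions.

We prove four results.

(i) For every $N\ge2$ we classify the schemes (1.2) of maximal order $N+1$ (Theorem 2.3). The exponentially many tree conditions reduce to a multiplication rule for $N$ vectors.

(ii) Distinct nodes other than $0$ and $1$ can be prescribed freely, and they determine the optimal scheme uniquely (Corollary 2.5). The block (1.3) is the case $s=3$ of a block that works at every depth $s$ (Corollary 2.6).

(iii) Every optimal scheme can be implemented with forcing terms $\mathcal O(\varepsilon)$ when $F\in C^{N+1}$ (Theorem 4.1). For (1.3), $C^3$ suffices, so the forcing exponent in [1] drops from three to one (Theorem 4.2). Without the reformulation, and under worst-case linear residuals, three is necessary for (1.3), and only Shamanskii's method admits an exponent below two (Proposition 4.3 and Theorem 4.4).

(iv) For analytic $F$ with $\alpha\le3-2\sqrt2$ and exact solves, all schemes with increasing nodes in $(0,1)$ satisfy one sharp error bound (Theorem 4.6). As the nodes tend to zero, they produce the Taylor coefficients of the Newton path from one residual per coefficient (Corollary 4.7).

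Section 2 contains the classification, and Section 3 gives the inexact method. Section 4 treats convergence, and Section 5 counts the work. Sections 6–8 contain a discussion, the limitations, and the conclusions.

## 2. Exact Schemes of Maximal Order

### 2.1. Normal form.

Define

$$d=-J^{-1}F(X),\qquad R(x)=F(X+x)-F(X)-Jx,\qquad G(x)=-J^{-1}R(x).$$

Then $-J^{-1}F(X+x)=d-x+G(x)$, so $x=\xi-X$ solves $x=d+G(x)$.

Regard $A$ as a strictly lower triangular matrix with indices $0,\dots,N$, and set $T=(I+A)^{-1}A$. The increments $x_k=Y_k-X$ satisfy $x_k=\sum_{j<k}T_{kj}(d+G(x_j))$. Since $G(x_0)=0$, this becomes

$$x_k=u_kd+\sum_{j=1}^{k-1}M_{kj}G(x_j),\qquad 1\le k\le N,\tag{2.1}$$

where $u_k=\sum_jT_{kj}$ and $M=(T_{kj})_{k,j\ge1}$. The pair $(u,M)$ determines $T$, and $A=T(I-T)^{-1}$. Schemes therefore correspond bijectively to pairs consisting of $u\in\mathbb R^N$ and a strictly lower triangular $N\times N$ matrix $M$.

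We call the $u_k$ the *nodes*, because $Y_k=X+u_kd+\mathcal O(\varepsilon^2)$. Products and powers of vectors in $\mathbb R^N$ are componentwise. We write $\mathbf 1$ for the vector of ones and $\mathsf U=\operatorname{diag}(u)$.

### 2.2. Tree conditions.

A *tree* is either the leaf $\bullet$ or an ordered list $\tau=[\tau_1,\dots,\tau_m]$ of $m\ge2$ trees. Let $|\tau|$ be its number of leaves. Define

$$E(\bullet)=d,\qquad E(\tau)=\frac1{m!}G^{(m)}(0)[E(\tau_1),\dots,E(\tau_m)],$$

$$\Phi(\bullet)=u,\qquad \Phi(\tau)=M\big(\Phi(\tau_1)\cdots\Phi(\tau_m)\big)\in\mathbb R^N.$$

**Lemma 2.1** (Order conditions). *A scheme has order at least $p$ if and only if $\Phi_N(\tau)=1$ for every tree with $|\tau|<p$.*

*Proof.* For each integer $q\ge0$,

$$x_k=\sum_{|\tau|\le q}\Phi_k(\tau)E(\tau)+\mathcal O(\varepsilon^{q+1}),\qquad \xi-X=\sum_{|\tau|\le q}E(\tau)+\mathcal O(\varepsilon^{q+1}).\tag{2.2}$$

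This is clear for $q=0$. Because $G$ vanishes to second order, substitution into (2.1) and into $x=d+G(x)$ raises $q$ by one. Sufficiency follows.

For necessity, let $\sigma$ have the fewest leaves among trees with $\Phi_N(\sigma)\ne1$, and put $q=|\sigma|$. Take one unknown $\zeta_\nu$ for each vertex $\nu$ of $\sigma$. Set $F_\nu=\zeta_\nu$ at a leaf, and $F_\nu=\zeta_\nu-\prod_{\nu'}\zeta_{\nu'}$ otherwise, where $\nu'$ runs over the children of $\nu$. Then $\xi=0$ and $F'(0)=I$.

Let $e$ be the indicator vector of the leaves, and take $X=-te$. We have $E(\tau)=t^{|\tau|}E_*(\tau)+\mathcal O(t^{|\tau|+1})$, where $E_*$ is formed with $d=e$ and $G(\zeta)=\zeta-F(\zeta)$. By induction on $\tau$, component $\nu$ of $E_*(\tau)$ is positive if $\tau$ is a reordering of the subtree at $\nu$, and is zero otherwise.

Reordering does not change $\Phi$. By (2.2) and the minimality of $q$, the root component of $Y_N$ equals $c(\Phi_N(\sigma)-1)t^q+\mathcal O(t^{q+1})$ with $c>0$. Order at least $p$ therefore requires $q\ge p$. □

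Define the *combs* by $\kappa_1=\bullet$ and $\kappa_{j+1}=[\bullet,\kappa_j]$. Then

$$\Phi(\kappa_{j+1})=(M\mathsf U)^ju.\tag{2.3}$$

This vanishes for $j=N$, so no scheme has order above $N+1$. We call a scheme of order $N+1$ *optimal*. From now on $N\ge2$.

### 2.3. The classification.

A basis $v_0=\mathbf 1,v_1,\dots,v_{N-1}$ of $\mathbb R^N$ is *triangular* if

$$v_j(k)=0\quad(k\le j),\qquad v_j(j+1)\ne0,\qquad v_j(N)=1.$$

Let $W_j=\operatorname{span}(v_0,\dots,v_j)$, with $W_j=\mathbb R^N$ for $j\ge N-1$. Write $f=\sum_j\lambda_j(f)v_j$. The coordinate $\lambda_j(f)$ depends only on $f(1),\dots,f(j+1)$, and

$$f(N)=\sum_{j=0}^{N-1}\lambda_j(f).\tag{2.4}$$

We also apply $\lambda_j$ to sequences with values in $\mathbb R^n$. The *shift* $S$ is defined by $Sv_j=v_{j+1}$ for $j<N-1$ and $Sv_{N-1}=0$. It is strictly lower triangular.

**Definition 2.2** (Admissible pair). A pair $(v,u)$ is *admissible* if $v$ is a triangular basis, $u$ has no zero entry, $u_N=1$, and

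$$u\in W_1,\qquad v_iv_j\in W_{i+j}\quad\text{for all }i,j.\tag{2.5}$$

**Theorem 2.3** (Classification). *The map*

$$(v,u)\longmapsto(u,M),\qquad M=\mathsf US\mathsf U^{-2},\tag{2.6}$$

*is a bijection from the admissible pairs onto the optimal $N$-solve schemes.*

*Proof.* Suppose first only that $\mathsf U$ is invertible and $S=\mathsf U^{-1}M\mathsf U^2$. The vectors $\psi(\tau)=\mathsf U^{-1}\Phi(\tau)$ satisfy $\psi(\bullet)=\mathbf 1$ and

$$\psi(\tau)=Sf_\tau,\qquad f_\tau=u^{m-2}\psi(\tau_1)\cdots\psi(\tau_m),\qquad \tau=[\tau_1,\dots,\tau_m].\tag{2.7}$$

In particular, $\psi([\bullet,\tau])=S\psi(\tau)$ and $\psi(\kappa_{j+1})=S^j\mathbf 1$.

Let $(v,u)$ be admissible. We claim that $\psi(\tau)\in W_{|\tau|-1}$ and $\psi_N(\tau)=1$ whenever $|\tau|\le N$. This holds for $\bullet$. If it holds for the subtrees of $\tau$, then (2.5) gives $f_\tau\in W_{|\tau|-2}\subset W_{N-2}$, and $f_\tau(N)=1$. On $W_{N-2}$, the shift preserves the sum of the coordinates. The claim now follows from (2.4), and Lemma 2.1 shows that the scheme is optimal. The map is injective because $v_j=S^j\mathbf 1$.

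Conversely, let $(u,M)$ be optimal. Lemma 2.1 and (2.3) give $u_N=1$ and

$$1=\Phi_N(\kappa_N)=u_1\prod_{k=1}^{N-1}M_{k+1,k}u_k.\tag{2.8}$$

Hence $\mathsf U$ is invertible, and $S=\mathsf U^{-1}M\mathsf U^2$ has no zero on its subdiagonal. The vectors $v_j=S^j\mathbf 1=\psi(\kappa_{j+1})$ form a triangular basis, whose shift is $S$.

Fix $\tau\ne\bullet$ with $|\tau|\le N$. Then $f_\tau(N)=1$. For $i\ge1$, we have $S^if_\tau=\psi(\tau')$, where $\tau'$ is obtained from $\tau$ by applying $\sigma\mapsto[\bullet,\sigma]$ exactly $i-1$ times. This tree has $|\tau|+i-1$ leaves. Therefore

$$1=(S^if_\tau)(N)=\sum_{j=0}^{N-1-i}\lambda_j(f_\tau),\qquad 0\le i\le N+1-|\tau|.$$

Subtracting consecutive equations gives $\lambda_j(f_\tau)=0$ for $j\ge|\tau|-1$. Thus $f_\tau\in W_{|\tau|-2}$.

The choice $\tau=[\kappa_{i+1},\kappa_{j+1}]$ yields $v_iv_j\in W_{i+j}$ for $i+j\le N-2$. The choice $\tau=[\bullet,\bullet,\bullet]$ yields $u\in W_1$ for $N\ge3$. In the remaining cases, the space in (2.5) is all of $\mathbb R^N$. □

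Shamanskii's method is the pair with $u=\mathbf 1$ and $v_j(k)=1$ for $k>j$.

**Example 2.4** (All four-solve schemes of order five). Write $v_1=(0,a,b,1)$ and $v_2=(0,0,c,1)$, with $ac\ne0$. The only nontrivial product condition is $v_1^2\in W_2$, or

$$b(b-a)=c(1-a).\tag{2.9}$$

The nodes are $u=\mu\mathbf 1+(1-\mu)v_1$, for any $\mu$ that makes them nonzero. Shamanskii's method has $\mu=a=b=c=1$. By the next subsection, a Newton step followed by (1.3) has $\mu=1$ and $(a,b,c)=(\frac13,\frac23,\frac13)$.

### 2.4. Prescribed nodes and nested blocks.

**Corollary 2.5** (Free nodes). *Let $\theta_1,\dots,\theta_{N-1}$ be distinct. An optimal scheme with $u_k=\theta_k$ for $k<N$ exists if and only if no $\theta_k$ is $0$ and none of $\theta_1,\dots,\theta_{N-2}$ is $1$. It is then unique, and*

$$v_j(k)=\prod_{i=1}^j\frac{u_k-\theta_i}{1-\theta_i},\qquad 0\le j\le N-2.\tag{2.10}$$

*Proof.* Suppose that the scheme exists. Its nodes are nonzero, and (2.5) gives $\mathbf 1,u,\dots,u^j\in W_j$. For $j\le N-2$ these vectors are independent, so $W_j$ consists of the polynomials in $u$ of degree at most $j$. The polynomial representing $v_j$ vanishes at $\theta_1,\dots,\theta_j$ and equals one at $u_N=1$. This forces the stated restrictions and (2.10). The vector $v_{N-1}$ is always the last unit vector.

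Conversely, (2.10) defines a triangular basis. It satisfies (2.5), because degrees add under multiplication. □

One family will be used repeatedly. For $0=z_1<\dots<z_N=1$ and $0<\mu\le1$, put

$$v_j(k)=\prod_{i=1}^j\frac{z_k-z_i}{1-z_i},\qquad u=\mu\mathbf 1+(1-\mu)z.\tag{2.11}$$

This pair is admissible for the same reason, and we call its scheme *monotone*. The case $\mu<1$ gives exactly the schemes with $0<\theta_1<\dots<\theta_{N-1}<1$.

The *nested block of depth $s$* at a point $Z$ is

$$y_0=Z,\qquad y_k=Z-c_kJ^{-1}F(y_{k-1}),\qquad c_k=\frac{k}{s-k+1},\qquad 1\le k\le s.\tag{2.12}$$

Depth three is (1.3). Depth four has coefficients $\frac14,\frac23,\frac32,4$.

**Corollary 2.6** (Nested blocks of every depth). *For $s\ge1$, a Newton step followed by (2.12) is the monotone scheme with $N=s+1$, $\mu=1$, and $z_k=(k-1)/s$. In particular, its order is $s+2$.*

*Proof.* Put $b_j(k)=\binom kj/\binom sj$, so that $v_j(k+1)=b_j(k)$ in (2.11). For $j<s$,

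$$b_{j+1}(k)=\frac{k}{s-j}\,b_j(k-1),\qquad b_j(k-1)-b_{j+1}(k-1)=\frac{s-k+1}{s-j}\,b_j(k-1).$$

Consequently,

$$b_{j+1}(k)=c_k\big(b_j(k-1)-b_{j+1}(k-1)\big).\tag{2.13}$$

In the normal form of the scheme, $x_1=d$ and $x_{k+1}-d=c_k(d-x_k+G(x_k))$. Thus $u=\mathbf 1$, and $M$ is determined by

$$(Mf)(1)=0,\qquad (Mf)(k+1)=c_k\big(f(k)-(Mf)(k)\big).$$

Equation (2.13) gives $Mv_j=v_{j+1}$ for $j<s$, and clearly $Mv_s=0$. Hence $M=S$. □

**Remark 2.7.** Repeated nodes allow much more freedom. For $N\ge3$, take $u=\mathbf 1$, use Shamanskii's vectors for $j\le m=\lceil(N-3)/2\rceil$, and complete them to any triangular basis. If $i\le\min\{j,m\}$, then $v_iv_j=v_j$. If $i,j>m$, then $i+j\ge N-1$. So (2.5) holds, and we obtain $\binom{N-1-m}{2}\sim N^2/8$ free parameters.

## 3. The Inexact Method

### 3.1. The direct form.

The *direct inexact form* of (1.2) replaces each $J^{-1}F(Y_j)$ by $J^{-1}(F(Y_j)-r_j)$, where $\|r_j\|\le\eta\|F(Y_j)\|$. This is how inexactness enters in [1]. In the direct form, a residual $r_j$ need not be removed by later solves.

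### 3.2. The carried-residual form.

We instead solve for the coordinates of the increments in the basis $v$. Each linear residual is added to the next right-hand side.

**Algorithm 1.** Carried-residual form of an optimal scheme

**Require:** an admissible pair $(v,u)$, the point $X$, the matrix $J$, and a forcing term $\eta$.

1. Set $h_0=F(X)$.
2. For $k=0,\dots,N-1$:
   - find $a_k$ with $Ja_k=-h_k+r_k$ and $\|r_k\|\le\eta\|h_k\|$;
   - set $Y_{k+1}=X+u_{k+1}\sum_{j=0}^kv_j(k+1)a_j$;
   - if $k<N-1$, set $g(k+1)=u_{k+1}^{-2}R(Y_{k+1}-X)$ and $h_{k+1}=r_k+\lambda_k(g)$.
3. Return $Y_N=X+a_0+\dots+a_{N-1}$.

With exact solves, $a_0=d$ and $a_{k+1}=-J^{-1}\lambda_k(g)$. This says that $\mathsf U^{-1}x=\mathbf 1d+S\mathsf U^{-2}G(x)$, which is (2.1) with (2.6).

For the schemes of Corollary 2.5, $\lambda_k$ is a scaled divided difference:

$$\lambda_k(g)=g[u_1,\dots,u_{k+1}]\prod_{i=1}^k(1-\theta_i),\qquad k\le N-2.$$

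For the analysis, extend the definitions of $g(k+1)$ and $h_{k+1}$ to $k=N-1$. Summing $h_{k+1}=h_k+Ja_k+\lambda_k(g)$ and using (2.4) gives

$$h_N=F(X)+J(Y_N-X)+g(N)=F(Y_N).\tag{3.1}$$

For Shamanskii's method, the same summation gives $h_k=F(Y_k)$ for every $k$. In that case Algorithm 1 is the direct form.

### 3.3. The nested block.

Let $\Delta$ denote the forward difference in the stage index. Starting from $y_0=Z$, compute for $k=0,\dots,s-1$

$$h_k=\sum_{j=0}^k\binom sj\Delta^jF(y_0),\qquad Ja_{k+1}=-h_k+r_k,\qquad y_{k+1}=Z+\sum_{j=1}^{k+1}b_j(k+1)a_j,\tag{3.2}$$

with $\|r_k\|\le\eta\|h_k\|$. For $s=3$, this reads

$$\begin{aligned}
Ja_1&\approx-F(Z), & U&=Z+\tfrac13a_1,\\
Ja_2&\approx2F(Z)-3F(U), & V&=Z+\tfrac23a_1+\tfrac13a_2,\\
Ja_3&\approx-F(Z)+3F(U)-3F(V), & Z^+&=Z+a_1+a_2+a_3.
\end{aligned}\tag{3.3}$$

Newton's forward formula and summation by parts give

$$F(y_{k-1})=\sum_{j<k}h_j\big(b_j(k-1)-b_{j+1}(k-1)\big).$$

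By (2.13), exact solves in (3.2) therefore reproduce every point of (2.12). Only the right-hand sides have changed.

## 4. Convergence Analysis

In the local results, constants may depend on $F$ and on the scheme. They do not depend on $X$ or on the admissible linear residuals. The condition $\eta\le C_\eta\varepsilon$ is met, for example, by $\eta=\min\{\bar\eta,c\|F(X)\|\}$.

### 4.1. First-order forcing for every optimal scheme.

**Theorem 4.1** (Order preservation). *Let $F$ be $C^{N+1}$ near the simple root $\xi$, let $(v,u)$ be admissible, and let $\eta\le C_\eta\varepsilon$. For small $\varepsilon$, Algorithm 1 is well defined and $Y_N-\xi=\mathcal O(\varepsilon^{N+1})$.*

*Proof.* We show that $h_k=\mathcal O(\varepsilon^{k+1})$ for $0\le k\le N$. This is clear for $k=0$. Suppose that it holds through some $k<N$. Since $J^{-1}$ is bounded, $a_j=\mathcal O(\varepsilon^{j+1})$ for $j\le k$, and $r_k=\mathcal O(\varepsilon^{k+2})$.

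For $i\le k+1$, we have $Y_i-X=u_i\sum_{j\le k}v_j(i)a_j$. Taylor's theorem gives

$$g(i)=\sum_{m=2}^{k+1}\ \sum_{j_1,\dots,j_m\le k}\big(u^{m-2}v_{j_1}\cdots v_{j_m}\big)(i)\,\frac{F^{(m)}(X)[a_{j_1},\dots,a_{j_m}]}{m!}+\mathcal O(\varepsilon^{k+2}).$$

These are the only values on which $\lambda_k(g)$ depends.

Put $\ell=m+j_1+\dots+j_m$. The corresponding term has size $\mathcal O(\varepsilon^\ell)$, and its scalar factor belongs to $W_{\ell-2}$ by (2.5). Thus $\lambda_k$ annihilates the term unless $\ell\ge k+2$. It follows that $h_{k+1}=r_k+\lambda_k(g)=\mathcal O(\varepsilon^{k+2})$.

Finally, (3.1) gives $F(Y_N)=\mathcal O(\varepsilon^{N+1})$. Near a simple root, error and residual are comparable. □

### 4.2. Gain of one nested block.

When the input already has Newton accuracy, about half as many derivatives suffice.

**Theorem 4.2** (Gain of $s$ powers). *Let $s\ge1$ and $q=\lceil s/2\rceil+1$, and let $F$ be $C^q$ near the simple root $\xi$. If $\|Z-\xi\|\le C_Z\varepsilon^2$ and $\eta\le C_\eta\varepsilon$, then, for small $\varepsilon$, the block (3.2) satisfies*

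$$\|y_s-\xi\|\le C\varepsilon^s\|Z-\xi\|.\tag{4.1}$$

*Proof.* Put $\delta=\|Z-\xi\|$ and $g(i)=F(y_i)-F(Z)-J(y_i-Z)$. The functionals $\Lambda_kf=\binom sk\Delta^kf(0)$ are dual to $b_0,\dots,b_s$. Extend the definition of $h_k$ to $k=s$. Then $h_s=F(y_s)$, and

$$h_k=h_{k-1}+Ja_k+\Lambda_kg=r_{k-1}+\Lambda_kg,\qquad 1\le k\le s.\tag{4.2}$$

We prove that $h_k=\mathcal O(\varepsilon^k\delta)$, starting from $h_0=F(Z)$. Assume the estimate for indices below $k$. Then $a_j=\mathcal O(\varepsilon^{j-1}\delta)$ for $j\le k$, and $r_{k-1}=\mathcal O(\varepsilon^k\delta)$.

For $i\le k$, expand $g(i)$ about $Z$ through degree $q-1$. The remainder is $\mathcal O(\delta^q)=\mathcal O(\varepsilon^{2q-2}\delta)=\mathcal O(\varepsilon^s\delta)$. The linear term contributes $(F'(Z)-J)a_k=\mathcal O(\varepsilon^k\delta)$ to $\Lambda_kg$.

A term of degree $m\ge2$ has the scalar factor $b_{j_1}\cdots b_{j_m}$. This is a polynomial in $i$ of degree $\ell=j_1+\dots+j_m$, so $\Lambda_k$ annihilates it unless $\ell\ge k$. In the latter case, its size is

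$$\mathcal O(\varepsilon^{\ell-m}\delta^m)=\mathcal O(\varepsilon^{\ell+m-2}\delta)=\mathcal O(\varepsilon^k\delta).$$

Equation (4.2) completes the induction, and the case $k=s$ gives (4.1). □

For $s=3$, the hypothesis is $F\in C^3$, as in [1]. An inexact Newton predictor with $\eta=\mathcal O(\varepsilon)$ has error $\mathcal O(\varepsilon^2)$. Hence the $m$-stage cycle of [1], implemented by (3.3), has order at least $3m-1$ with first-order forcing in every solve.

### 4.3. Forcing in the direct form.

The next two results show that the change of right-hand sides is needed.

**Proposition 4.3** (Necessary accuracy for nested blocks). *Consider an exact Newton step followed by (2.12), and fix any one solve in the block. Suppose that this solve may have an arbitrary residual of relative size $\eta$, while all others are exact. Then order $s+2$ requires $\eta=\mathcal O(\varepsilon^s)$.*

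*Proof.* Take $F(\zeta)=(\zeta_1,\zeta_2-\zeta_1^2,\zeta_3)$ and $X=(\varepsilon,0,0)$. The Newton point is $Z=(0,-\varepsilon^2,0)$. On the plane $\zeta_1=0$, we have $J^{-1}F(\zeta)=\zeta$, so the exact stages are $y_k=(1-k/s)Z$.

Give the solve with right-hand side $F(y_k)$ the residual $(0,0,\eta(1-k/s)\varepsilon^2)$. The third component of $y_s$ then has modulus

$$c_{k+1}\cdots c_s\,(1-k/s)\,\eta\varepsilon^2=\binom{s-1}{k}\eta\varepsilon^2.\qquad\square$$

**Theorem 4.4** (Rigidity of Shamanskii's method). *Fix $c>0$ and $1\le a<2$. The direct form of an $N$-solve scheme has order $N+1$, for all linear residuals allowed by $\eta=c\varepsilon^a$, if and only if the scheme is Shamanskii's method.*

*Proof.* For Shamanskii's method, apply Theorem 4.1 and the last observation of Section 3.2.

Conversely, the choice of zero residuals shows that the scheme is optimal. Fix $1\le k<N$. Let $\widehat F$ be any smooth system with a simple root $\widehat\xi$. Take $\widehat X$ at a small distance $t>0$ from $\widehat\xi$, and let $\widehat Y_k$ be the $k$th exact stage. Append two scalar equations:

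$$F(\zeta,p,y)=\big(\widehat F(\zeta),\,p,\,(1-p)y\big),\qquad X=(\widehat X,-t,0).$$

Here $\varepsilon=\sqrt2\,t$ and $J=\operatorname{diag}(\widehat F'(\widehat X),1,1+t)$.

Make every solve exact except the one with right-hand side $F(Y_k)$. Give that solve the admissible residual $(0,0,\rho)$, where $\rho=ct^a\|\widehat F(\widehat Y_k)\|$. In (2.1), this adds $J^{-1}(0,0,\rho)$ to $G(x_k)$.

The $p$-component of $Y_j$ is $(u_j-1)t$. Hence the last component of $G(x_j)$ is $\omega u_jy_j$, where $\omega=t/(1+t)$ and $y_j$ is the last component of $Y_j$. Solving the triangular recursion gives

$$y_N=\frac{\rho}{1+t}\sum_{i\ge0}\omega^i\big[(M\mathsf U)^iM\big]_{Nk}.$$

By (2.8), the coefficient of $\omega^{N-1-k}$ is nonzero. Thus $|y_N|\ge c'\rho\,t^{N-1-k}$ for small $t$, with $c'>0$. The hypothesis $y_N=\mathcal O(t^{N+1})$ implies

$$\widehat F(\widehat Y_k)=\mathcal O(t^{k+2-a}).$$

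Since $\widehat F$ was arbitrary, the scheme truncated after $k$ solves has order at least $k+2-a>k$. Lemma 2.1 gives $\Phi_k(\kappa_j)=1$ for $j\le k$. This means that $u_k=1$ and $v_j(k)=1$ for $j<k$. As this holds for every $k$, Theorem 2.3 identifies the scheme as Shamanskii's. □

### 4.4. A bound independent of the nodes.

The entries of $M$ can be very large. For monotone schemes, the tree weights nevertheless stay bounded.

**Lemma 4.5** (Positivity). *For a monotone scheme and every tree $\tau$,*

$$\psi(\tau)\in K:=\operatorname{conv}\{0,v_0,\dots,v_{N-1}\}.$$

*Consequently, $0\le\Phi_k(\tau)\le u_k$.*

*Proof.* Put $v_N=0$. For $1\le l\le m\le N-1$, formula (2.11) gives

$$\frac{z-z_l}{1-z_l}\,v_m=\frac{1-z_{m+1}}{1-z_l}\,v_{m+1}+\frac{z_{m+1}-z_l}{1-z_l}\,v_m.\tag{4.3}$$

The two coefficients are nonnegative and sum to one.

Let $i\le j$. The vector $v_i$ is the product of the factors $(z-z_l)/(1-z_l)$ with $l\le i$. By (4.3), each factor maps $\operatorname{conv}\{0,v_j,\dots,v_{N-1}\}$ into itself. Thus $v_iv_j\in K$, and $K$ is closed under products.

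The set $K$ is also invariant under $S$, and it contains $u=\mu v_0+(1-\mu)v_1$. Induction in (2.7) gives $\psi(\tau)\in K$. The last assertion follows because all entries of all $v_j$ lie in $[0,1]$. □

Let $s_\ell$ be the number of trees with $\ell$ leaves. These are the little Schröder numbers $1,1,3,11,45,\dots$. Their generating function $\Sigma(\alpha)=\sum_\ell s_\ell\alpha^\ell$ satisfies $\Sigma=\alpha+\Sigma^2/(1-\Sigma)$, so

$$\Sigma(\alpha)=\frac{1+\alpha-\sqrt{1-6\alpha+\alpha^2}}4,\qquad 0\le\alpha\le\alpha_0:=3-2\sqrt2.\tag{4.4}$$

The series converges at $\alpha_0$ by monotone convergence. There, $\Sigma(\alpha_0)=1-2^{-1/2}=(1+2^{-1/2})\alpha_0$.

**Theorem 4.6** (Uniform point estimate). *Let $J$ be nonsingular and $\gamma>0$. Suppose that $F$ is represented by its Taylor series at $X$ on the open ball of radius $1/\gamma$, with*

$$\frac1{m!}\big\|J^{-1}F^{(m)}(X)\big\|\le\gamma^{m-1},\qquad m\ge2.$$

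*Put $\beta=\|d\|$, and assume that $\alpha=\beta\gamma\le\alpha_0$. Then there is a root $\xi$ such that every monotone scheme with exact solves is well defined and satisfies*

$$\|Y_k-X\|\le(1+2^{-1/2})\,u_k\beta,\tag{4.5}$$

$$\|Y_N-\xi\|\le\beta\sum_{\ell>N}s_\ell\alpha^{\ell-1}\le\frac{\beta}{\sqrt2}\Big(\frac{\alpha}{\alpha_0}\Big)^N.\tag{4.6}$$

*In particular, $Y_N\to\xi$ as $N\to\infty$, uniformly over monotone schemes, even when $\alpha=\alpha_0$.*

*Proof.* Induction gives $\|E(\tau)\|\le\beta\alpha^{|\tau|-1}$. By (4.4),

$$\sum_\tau\|E(\tau)\|\le\Sigma(\alpha)/\gamma<1/\gamma,\qquad \Sigma(\alpha)/\gamma\le(1+2^{-1/2})\beta.$$

We may therefore substitute $\sum_\tau E(\tau)$ into the Taylor series of $G$ and rearrange. The sum solves $x=d+G(x)$, so $\xi=X+\sum_\tau E(\tau)$ is a root.

By Lemma 4.5, the same argument applies to $\sum_\tau\Phi_k(\tau)E(\tau)$. These sums satisfy (2.1), so they are the increments $x_k$. This proves that the scheme is well defined, and it gives (4.5).

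We have $\Phi_N(\tau)=1$ for $|\tau|\le N$, and $0\le\Phi_N(\tau)\le1$ otherwise. This gives the first inequality in (4.6). The second follows from $\sum_{\ell\ge2}s_\ell\alpha_0^{\ell-1}=2^{-1/2}$. Finally, the tail of a convergent series tends to zero. □

Write the Newton path, defined by $F(X+x(t))=(1-t)F(X)$, as $x(t)=\sum_{\ell\ge1}p_\ell t^\ell$. Since $x(t)=td+G(x(t))$, its coefficients are $p_\ell=\sum_{|\tau|=\ell}E(\tau)$. The point $X+p_1+\dots+p_N$ is the Euler–Chebyshev step of order $N+1$.

**Corollary 4.7** (Small nodes and sharpness). *Under the hypotheses of Theorem 4.6, fix $N$ and let the nodes $0<\theta_1<\dots<\theta_{N-1}$ tend to zero. With exact solves, the corrections of Algorithm 1 satisfy*

$$a_j\to p_{j+1},\qquad 0\le j<N.$$

*The first bound in (4.6) cannot be lowered uniformly over monotone schemes, and $\alpha_0$ cannot be increased.*

*Proof.* We have $a_j=\sum_\tau\lambda_j(\psi(\tau))E(\tau)$, and the coefficients lie in $[0,1]$ by Lemma 4.5. In the limit, $\mu\to0$ and $z_k\to0$ for $k<N$. Thus the coordinates of $u$ tend to those of $v_1$. By (4.3), the coordinates of $v_iv_j$ tend to those of $v_{\min\{i+j,N-1\}}$.

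Induction in (2.7) shows that $\lambda_j(\psi(\tau))$ tends to one if $|\tau|=j+1$, and to zero otherwise. Dominated convergence gives $a_j\to p_{j+1}$.

For $F(x)=x-\beta-\gamma x^2/(1-\gamma x)$ at $X=0$, we have $E(\tau)=\beta\alpha^{|\tau|-1}$. The error therefore tends to the first bound in (4.6). If $\alpha$ is slightly larger than $\alpha_0$, this function has no real root. □

## 5. Work Counts and an Exact Example

### 5.1. Counts.

Algorithm 1 uses one Jacobian, $N$ solves, and $N$ residuals, including $F(X)$. It also needs the products $Ja_0,\dots,Ja_{N-2}$, from which the $r_k$ and $J(Y_k-X)$ are obtained. The nested form (3.2) needs no such products.

Suppose that a linear solver requires about $L\log(1/\eta)$ iterations. In this model, a direct block of depth $s$ costs $s^2L\log(1/\varepsilon)$ iterations to leading order, whereas (3.2) costs $sL\log(1/\varepsilon)$. For (1.3), the ratio is three.

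For two, three, and four Taylor terms, Corollary 4.7 uses $2$, $3$, and $4$ residuals, compared with $2$, $5$, and $9$ in [7]. The outputs differ in one respect. The stencils of [7] deliver each coefficient to the full order. With fixed nodes we obtain their sum to that order, and the individual coefficients only in the limit.

### 5.2. An example.

Take $F(x)=x-\beta-x^2$, $X=0$, and $N=3$. With $b=(\theta_2-\theta_1)/(1-\theta_1)$, Algorithm 1 with exact solves gives

$$a_0=\beta,\qquad a_1=\beta^2,\qquad a_2=\frac{(\beta+b\beta^2)^2-\beta^2}{b}=2\beta^3+b\beta^4.$$

The root is $\beta+\beta^2+2\beta^3+5\beta^4+\cdots$. Thus every admissible choice of nodes reproduces three terms. The limit $b\to0$ gives the Euler–Chebyshev value, and $b=1$ gives Shamanskii's value.

## 6. Discussion

The cancellation found in [1] is equation (2.9), the first nontrivial case of the rule $W_iW_j\subset W_{i+j}$. Shamanskii's method satisfies the rule because its spaces $W_j$ are subalgebras. The nested blocks satisfy it because their spaces consist of polynomials in the stage index. In the second case, the intermediate points need not gain any order.

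This freedom matters when $F$ is available only near the current iterate. By (4.5), order $N+1$ can be reached while all samples remain within an arbitrarily small fraction of the Newton step. The freedom has a precise boundary: if an optimal scheme begins with the full Newton step, then $u\in W_1$ and $u_1=u_N=1$ force every node to equal one.

When sampling is unrestricted, our results favor Shamanskii's method. Theorem 4.4 singles it out. In addition, $\Phi_N(\tau)=0$ for every tree of height at least $N$, and Shamanskii's method gives weight one to every other tree. On the extremal equation of Corollary 4.7, it is therefore at least as accurate as any monotone scheme.

Finally, $a_0$ in Algorithm 1 is an inexact Newton direction. Any optimal scheme can thus supply the optional candidate in the safeguarded line search of [1], with $a_0$ retained as the fallback.

## 7. Limitations

(1) The classification concerns constant coefficients and order in all dimensions. Data-dependent weights can do better for scalar equations.

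(2) Nodes inside $(0,1)$ require extra smoothness. Take $F(\zeta)=(\zeta_1,\zeta_2-|\zeta_1|^q)$, with noninteger $2<q<N+1$, and $X=(\varepsilon,0)$. For distinct nodes in $(0,1)$ and exact solves, (3.1) shows that the second component of $F(Y_N)$ is

$$-\varepsilon^q\,\varphi[0,0,\theta_1,\dots,\theta_{N-1},1]\prod_i(1-\theta_i),\qquad \varphi(t)=(1-t)^q.$$

This is nonzero because $\varphi^{(N+1)}$ has no zero in $(0,1)$. The order on this example is only $q$. Shamanskii's method needs just a Lipschitz Jacobian.

(3) Small nodes amplify evaluation errors. The tree with $N$ leaves attached to its root gives $\sum_kM_{Nk}u_k^N=1$. Hence $\sum_k|M_{Nk}|\ge\theta^{-N}$ whenever $|u_k|\le\theta$ for all $k<N$. All results here assume exact residual evaluations and exact arithmetic.

(4) Proposition 4.3 and Theorem 4.4 allow every linear residual that passes the stopping test. A particular Krylov solver may behave better.

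(5) Theorem 4.6 assumes exact solves. Section 5 gives counts and a cost model, and no numerical experiments are reported.

## 8. Conclusions

The constant-coefficient frozen-Jacobian schemes that gain one power per solve are exactly those given by admissible pairs. This description contains Shamanskii's method and the three-solve block of [1]. It extends that block to every depth, and it yields a unique optimal scheme for any distinct nodes other than zero and one.

For sufficiently smooth systems, carrying the linear residual forward reduces the forcing requirement of every optimal scheme to first order. For analytic systems with $\alpha\le3-2\sqrt2$, the exact monotone schemes share a sharp error bound. It remains to determine the best nodes when residual evaluations are noisy, and the irreducible components of the set defined by (2.5).
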